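# Exact Clustering with Combined Criteria, and the Limits of Queyranne's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Queyranne's algorithm finds an optimal 2-clustering for every criterion that is monotone and consistent in the sense of Rizzi. This class contains the submodular criteria and the single-linkage criterion. We show that any one such criterion can be optimized exactly together with arbitrarily many single-linkage, graph-cut and shared-feature terms. The algorithm is deterministic and finds the whole Pareto front. It runs in quasi-polynomial time for any fixed number of clusters and objectives, and polynomial time is impossible under the Exponential Time Hypothesis. We also prove two unconditional exponential lower bounds for Rizzi's class. The first applies to minimum $s$–$t$ cuts, and hence to Gomory-Hu trees. The second shows that the factor 2 achieved by recursive bisection for three clusters is optimal.

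A clustering is often judged by several criteria at once. We may want clusters that are nearly independent statistically, that share few features, and that are well separated in each of many metrics. Narasimhan and Bilmes [14] showed that Queyranne's algorithm [16] finds the best 2-clustering for each of these criteria. For separation in a metric, which is not submodular, they used Rizzi's theorem [17] that the algorithm needs only two order properties, monotonicity and consistency.

Their main reason for preferring a general algorithm was that criteria could then be combined. At the end of their Section 4.1 they state that it also optimizes conic combinations of submodular criteria with single linkage. This does not follow from Rizzi's theorem, because consistency is not preserved by addition. Their work also raises the question of whether their tools for more than two clusters, Gomory-Hu trees and recursive bisection, remain effective in Rizzi's class.

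We address both questions. Theorem 8 gives an exact algorithm for combined criteria. In particular, a conic combination of submodular criteria and $q$ single-linkage criteria on $n$ objects can be minimized over 2-clusterings in time $(nq)^{O(\log^2 n)}$, whatever the weights. The submodular part may be replaced by any criterion in Rizzi's class, accessed only through comparisons.

Algorithms for constrained cuts commonly guess a few objects on each side and then compute a minimum cut between them. Theorem 13 shows that this method is unavailable in Rizzi's class. Although the best 2-clustering takes $O(n^3)$ queries, the best one that separates two specified objects takes $2^{\Omega(n)}$. Theorem 15 draws the consequence for recursive bisection.

## 1 Background and Notation

Let $S$ be a set of $n$ objects, and let $2\le k\le n$. A *$k$-clustering* is a partition of $S$ into $k$ non-empty clusters. A *split* $(X,Q\setminus X)$ replaces a cluster $Q$ by two non-empty parts. Every $k$-clustering can be reached from $\{S\}$ by $k-1$ splits. We often write $v$ for $\{v\}$.

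### 1.1 Rizzi Criteria

**Definition 1.** *A* Rizzi function *assigns a value $d(A,B)=d(B,A)$ in a totally ordered set to each pair of disjoint non-empty subsets of $S$, subject to two conditions.*

1. *(Monotonicity) If $\emptyset\ne B'\subseteq B$, then $d(A,B')\le d(A,B)$.*
2. *(Consistency) If $A,B,C$ are disjoint and non-empty and $d(A,C)\ge d(B,C)$, then $d(A,B\cup C)\ge d(B,A\cup C)$.*

If $F$ is submodular, then $d(A,B)=F(A)+F(B)-F(A\cup B)$ is a Rizzi function. When $F$ is entropy, this is mutual information. If $\delta$ is a metric, then $d(A,B)=-\min_{a\in A,b\in B}\delta(a,b)$ is a Rizzi function [14]. Applying a strictly increasing map to the values preserves both conditions.

The *cost* of a split $(X,Y)$ is $d(X,Y)$. For a $k$-clustering $P$, put

$$J^{\max}(P)=\min\ \max_{i<k} d(X_i,Y_i),\qquad J^{\rm sum}(P)=\min\ \sum_{i<k} d(X_i,Y_i).$$

Both minima range over the sequences of splits $(X_i,Y_i)$ that produce $P$, and the second requires real values.

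For $k=2$, both criteria equal $d(X,S\setminus X)$. For a metric, $J^{\max}$ is the single-linkage criterion, that is, minus the smallest distance between clusters. For entropy, $J^{\rm sum}(P)=\sum_{A\in P}F(A)-F(S)$ is the normalized minimum description length (MDL) criterion.

### 1.2 Hedge Criteria

A *hedge* is a set of pairs of objects [6]. A clustering *breaks* a hedge if it separates at least one of its pairs. Given an explicit list $H$ of $m\geq1$ hedges with weights $w(h)\ge0$, the corresponding *hedge criterion* is

$$c(P)=\sum_{h\in H\text{ broken by }P}w(h).$$

The graph-cut criterion uses hedges with one pair. The total weight of the features shared between clusters uses one hedge for each feature, consisting of all pairs of objects with that feature. For $k=2$, this is the feature-similarity criterion of [14].

Single linkage is also a hedge criterion, up to an additive constant. Let $t_1<\dots<t_r$ be the distances that occur, and let $h_i$ consist of the pairs at distance at most $t_i$. The single-linkage criterion equals

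$$-t_r+\sum_{i<r}(t_{i+1}-t_i)\,\mathbf 1[P\text{ breaks }h_i].$$

Therefore a conic combination of $q$ single-linkage criteria is, up to a constant, one hedge criterion with at most $qn^2$ hedges.

### 1.3 The general setup

**Problem 1 (Combined criteria).** *Given $k$, an oracle for a Rizzi function $d$, and hedge criteria $c_1,\dots,c_p$ on $H$, find a list of $k$-clusterings with the following property. For every $k$-clustering $P^*$, the list contains some $P$ such that*

$$J^{\max}(P)\le J^{\max}(P^*)\quad\text{and}\quad c_j(P)\le c_j(P^*)\quad(1\le j\le p).$$

Such a list realizes every Pareto-optimal vector of costs. It therefore contains a minimizer of every non-decreasing function of the $p+1$ criteria, under any feasible upper bounds on their values. We count an oracle call, a comparison, or an arithmetic operation on weights as one step.

### 1.4 Prior Work

Ghaffari, Karger and Panigrahi [6] gave randomized algorithms for a single hedge criterion, including an exact algorithm whose exponent is logarithmic in the optimum. Chandrasekaran, Xu and Yu [4] treated a fixed number of clusters. Multicriteria cuts were studied for graphs in [1] and for hypergraphs of bounded rank in [2]. Chandrasekaran, Chekuri and Zhu [3] recently obtained quasi-polynomial time for multiobjective minimum cut in arbitrary hypergraphs. These results concern explicitly listed edges, hyperedges or hedges, and do not allow an additional oracle criterion such as MDL. Goemans and Soto [8] minimize a Rizzi criterion over a family closed under taking subsets, but a budget on a hedge criterion does not define such a family.

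For symmetric submodular functions, Gomory-Hu trees can be built in polynomial time [7], and with nearly the query complexity of one submodular minimization [10]. For submodular functions, $J^{\rm sum}$ can be minimized in polynomial time for $k=3$ [15], and this is now known up to $k=5$ [12]. Our lower bounds show that these results do not extend to Rizzi functions.

We use several known ideas. Merging discovered sets into a root follows [13, 8]. Measuring progress by the number of minimal sets is familiar from network design, for example [11]. The two cases of Lemma 7 adapt the distinction between large and small hedges in [6]. Hiding a random set behind a function of cardinalities is the method of [18].

## 2 Extreme Sets and Light Sets

Restricting a Rizzi function to a subset gives another Rizzi function, and so does merging objects. In this section, $Q$ is a ground set obtained in this way, and $f(X)=d(X,Q\setminus X)$. Arguments of $f$ are always non-empty proper subsets of $Q$.

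We begin with two known lemmas, and include their short proofs.

**Lemma 2** (Rizzi [17])**.** *Order $Q$ as $v_1,\dots,v_\ell$, and let $V_i=\{v_1,\dots,v_i\}$. Suppose that $v_1$ is arbitrary and each later $v_i$ maximizes $d(v,V_{i-1})$ over $v\notin V_{i-1}$. Then $f(X)\ge f(v_\ell)$ whenever $X$ separates $v_{\ell-1}$ from $v_\ell$.*

*Proof.* Put $X_i=X\cap V_i$ and $Y_i=V_i\setminus X$. We show by induction that $d(X_i,Y_i)\ge d(v_i,V_{i-1})$ whenever $X$ separates $v_{i-1}$ from $v_i$. By symmetry, let $v_i\in X$. Take the least $j$ such that $v_j,\dots,v_{i-1}\notin X$. If $j=1$, equality holds. Otherwise $X_j=X_{i-1}$, and

$$d(Y_i,X_{i-1})\ge d(Y_j,X_j)\ge d(v_j,V_{j-1})\ge d(v_i,V_{j-1})\ge d(v_i,X_{i-1}).$$

Consistency now gives the claim. □

**Lemma 3** (see [8])**.** *If $X\setminus Y$ and $Y\setminus X$ are non-empty, then $f(X\setminus Y)\le f(X)$ or $f(Y\setminus X)\le f(Y)$.*

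*Proof.* This is trivial if $I=X\cap Y$ is empty. Otherwise, assume by symmetry that $d(X\setminus Y,I)\le d(Y\setminus X,I)$. By monotonicity, $d(X\setminus Y,I)\le d(Q\setminus X,I)$. Consistency gives $f(X\setminus Y)\le f(X)$. □

Fix a threshold $a$, and call $X$ *light* if $f(X)\le a$. A *core* is an inclusion-minimal light set. A set $X$ is *extreme* if $f(Y)>f(X)$ for every non-empty $Y\subsetneq X$. Every core is extreme, so the cores are exactly the minimal light extreme sets. The extreme sets themselves do not depend on $a$.

**Lemma 4.** *Any two extreme sets are disjoint or nested. In particular, there are at most $2n$ of them, and the cores are pairwise disjoint. All extreme sets can be found in polynomial time.*

*Proof.* The first assertion follows from Lemma 3.

We next find the cores for a given threshold. Maintain a partition of $Q$ into groups, initially singletons. At most one group is the *root*, and initially there is none. The invariant is that every reported core lies in the root, and every unreported core is a union of non-root groups. While there are at least two groups, do one of the following.

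1. Suppose that a non-root group is light. It contains a core, which is unreported and hence equals the group. Report it and merge it into the root, creating the root if necessary. The invariant persists because cores are disjoint.
2. Otherwise, apply Lemma 2 to the groups, starting at the root if there is one. The last group is not light, so no light union of groups separates the last two. Merge these two, and call the result the root if one of them was the root. The invariant persists.

When one group remains, all cores have been reported. The same procedure works if lightness is defined by a strict inequality.

To find all extreme sets, first run the procedure with every set light. After each run, let $a'$ be the largest value of a reported core, and run it again with the condition $f(X)<a'$. Stop when there are no cores. Each run excludes at least one more extreme set from later runs, so there are $O(n)$ runs.

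Let $X$ be extreme, and consider the last run in which it is light. In that run, $X$ contains a core $Y$ with $f(Y)\le a'\le f(X)$. Hence $Y=X$, and $X$ is reported. □

There can be exponentially many light sets. We organize them by choosing a set $T$ with one element from each core. The *trace* of $X$ is $X\cap T$. Every light set has a non-empty trace.

For non-empty $\tau\subseteq T$, let $\mathcal E(\tau)$ consist of the sets with trace $\tau$ that are extreme after $\tau\cup\{v\}$ is merged into one element, for some $v\in Q$. By Lemma 4, this family has at most $2n^2$ members and can be computed from $T$ and $\tau$ in polynomial time.

**Lemma 5.** *The light sets with trace $\tau$ form a chain, and all of them belong to $\mathcal E(\tau)$.*

*Proof.* Suppose that two such sets are incomparable. By Lemma 3, one of their differences is light. Both differences have empty trace, which is a contradiction.

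Let $X$ belong to the chain. Choose $v\in X$ outside all smaller members of the chain, and merge $\tau\cup\{v\}$. In the merged ground set, any light subset of $X$ meets $T$, and so contains the merged element. It therefore has trace $\tau$ and contains $v$, which means that it equals $X$. Thus $X$ is a core of the merged ground set, and is extreme there. □

In particular, all light sets can be listed when there are few cores. The next lemma shows how to reduce the number of cores. Say that a set *survives* a collection of merges if it is a union of the resulting groups.

**Lemma 6.** *Suppose that, after some merges, there are at most $r-1$ elements $t\in T$ for which a light set with trace $\{t\}$ survives. Then the merged ground set has at most $(|T|+r-1)/2$ cores.*

*Proof.* The new cores are disjoint light subsets of the old ground set. Their traces are disjoint and non-empty, and all but at most $r-1$ of the traces have two or more elements. □

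## 3 Choosing Hedges to Merge

If a target clustering $P^*$ does not break a hedge, then the two ends of each pair in that hedge can safely be merged. We need safe merges that eliminate many competing clusterings at once. Although $P^*$ is unknown, a short list of options always contains one.

**Lemma 7.** *Given a non-empty list $\mathcal A$ of clusterings, we can construct in polynomial time a family $\mathcal G(\mathcal A)$ of $O(pm^4)$ subsets of $H$ with the following property. Suppose that $P^*$ is a clustering such that every $P\in\mathcal A$ has $c_j(P)>c_j(P^*)$ for some $j$. Then there is a set $G\in\mathcal G(\mathcal A)$ such that*

1. *$P^*$ breaks no hedge of $G$, and*
2. *at least $|\mathcal A|/(96p)$ members of $\mathcal A$ break a hedge of $G$.*

*Proof.* Number the hedges $1,\dots,m$, and choose a prime $z$ with $64m\le z\le128m$. Fix $j$, and write $w$ for the weights of $c_j$. Let $\mathcal A_j$ consist of the $\lceil|\mathcal A|/p\rceil$ members of $\mathcal A$ with the largest $c_j$. Call a hedge *frequent* if at least a quarter of $\mathcal A_j$ breaks it, and *rare* otherwise.

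For every $j$, include the following sets in $\mathcal G(\mathcal A)$:

- every singleton $\{h\}$;
- the set of all rare hedges of positive weight;
- for each positive number $b=2^iw(h')$, where $h'\in H$ and $0\le i\le\lceil\log_2m\rceil$, and for each $\alpha,\alpha'\in\{0,\dots,z-1\}$, the set

$$G_{b,\alpha,\alpha'}=\{h\text{ rare}:(\alpha h+\alpha')\bmod z<zx_h\},\qquad x_h=\frac1z\left\lceil\frac{z\min(w(h),b)}{8b}\right\rceil .$$

Now let $P^*$ be as in the statement. For some $j$, every member of $\mathcal A_j$ has larger $c_j$ than $P^*$. Fix this $j$. If $P^*$ does not break some frequent hedge, that singleton suffices. We may therefore assume that $P^*$ breaks every frequent hedge.

Let $B$ be the set of rare hedges broken by $P^*$, and put $\beta=w(B)$. For $P\in\mathcal A_j$, let $B_P$ be the set of hedges in $B$ broken by $P$. Let $U_P$ be the set of hedges broken by $P$ and not by $P^*$. All hedges in $U_P$ are rare. Since $c_j(P)>c_j(P^*)$,

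$$w(U_P)>\beta-w(B_P).\tag{1}$$

If $\beta=0$, then (1) shows that the set of rare hedges of positive weight suffices.

Suppose that $\beta>0$. The average of $w(B_P)$ over $\mathcal A_j$ is at most $\beta/4$. Hence at least half of the members of $\mathcal A_j$ have $w(B_P)\le\beta/2$. Call these members *good*. By (1), they satisfy $w(U_P)>\beta/2$.

The heaviest hedge of $B$ has weight between $\beta/m$ and $\beta$, so one of the listed numbers $b$ lies in $[\beta,2\beta)$. Fix this $b$, and choose $\alpha,\alpha'$ independently and uniformly. Each rare hedge $h$ belongs to $G=G_{b,\alpha,\alpha'}$ with probability $x_h$, and these events are pairwise independent. Moreover,

$$x_h\le\frac9{64},\qquad \sum_{h\in B}x_h\le\frac18+\frac mz\le\frac9{64}.$$

For a good $P$,

$$\sum_{h\in U_P}x_h\ge\frac{\min(w(U_P),b)}{8b}\ge\frac1{32}.$$

Choose a minimal $U'\subseteq U_P$ whose probabilities sum to at least $1/32$. Their sum is at most $11/64$. By pairwise independence and the union bound, the probability that $G$ contains exactly one hedge of $U'$ and no hedge of $B$ is at least

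$$\sum_{h\in U'}x_h\left(1-\frac{11}{64}-\frac9{64}\right)\ge\frac{11}{512}>\frac1{48}.$$

By averaging, some choice of $G$ avoids $B$ and meets $U_P$ for at least $1/48$ of the good members $P$. This choice has both properties. □

## 4 Optimal k-clusterings for Combined Criteria

The algorithm maintains a partition $\Pi$ of $S$ and a set $K$ of merged hedges. The *atoms* are the connected components of the graph on $S$ formed by all pairs in these hedges. As long as $\Pi$ breaks no hedge of $K$, we may apply Section 2 to a cluster $Q\in\Pi$, with its atoms as the elements.

Suppose that $r=k-|\Pi|$ splits remain and that $|T|>r$. Take light sets $X_1,\dots,X_r$ whose traces are distinct singletons. Their *candidate* is the clustering obtained from $\Pi$ by replacing $Q$ with

$$X_1,\quad X_2\setminus X_1,\quad\dots,\quad X_r\setminus\bigcup_{i<r}X_i,\quad Q\setminus\bigcup_{i\le r}X_i.\tag{2}$$

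Each of these sets contains an element of $T$, so the candidate is a $k$-clustering. If the sets are split off in the order shown, the $i$th split separates a subset of $X_i$ from a subset of $Q\setminus X_i$. By monotonicity, every one of these splits costs at most $a$.

In Algorithm 1, to *guess* means to try every option in a separate branch. The threshold $a$ is not given. To guess which members of a list are light, we sort the list by $f$ and guess an initial segment.

> **Algorithm 1: CombinedCriteria**
>
> 1. Set $\Pi\leftarrow\{S\}$ and $K\leftarrow\emptyset$.
> 2. If $|\Pi|=k$, output $\Pi$ and stop. Otherwise set $r\leftarrow k-|\Pi|$, and guess a cluster $Q\in\Pi$ with at least two atoms.
> 3. Compute the extreme sets of $Q$, and guess which are light. Form $T$ from the minimal light ones. If $|T|\le2r$, go to step 7.
> 4. Compute $\bigcup_{t\in T}\mathcal E(\{t\})$, and guess which members are light. Let $\mathcal A$ be the list of all their candidates (2). Output every member of $\mathcal A$.
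> 5. While $\mathcal A\ne\emptyset$: guess $G\in\mathcal G(\mathcal A)$, add $G$ to $K$, and delete from $\mathcal A$ every clustering that breaks a hedge of $G$.
> 6. Update the atoms, and return to step 3.
> 7. Guess a non-empty $\tau\subseteq T$ and a set $X\in\mathcal E(\tau)$. Split $Q$ into $X$ and $Q\setminus X$, and return to step 2.

A branch is abandoned in any of the following cases:

- a guess has no option, or $\Pi$ breaks a hedge of $K$;
- an iteration of step 5 deletes less than a $1/(96p)$ fraction of $\mathcal A$;
- after a return from step 6, the new $|T|$ exceeds three quarters of its previous value.

**Theorem 8.** *Algorithm 1 solves Problem 1 deterministically in time*

$$(pmn)^{O(pk^2\log^2n)}.$$

*It uses the values of $d$ only in comparisons. In particular, the same expression bounds the number of Pareto-optimal cost vectors.*

*Proof.* We first bound the work. Each branch makes at most $k-1$ splits. By the third abandonment rule, step 3 is executed $O(\log n)$ times for each split. Every list $\mathcal A$ has at most $(2n^3)^k$ members. By the second rule, each execution of step 5 therefore has $O(pk\log n)$ iterations.

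Thus a branch makes $O(pk^2\log^2n)$ guesses with $(pmn)^{O(1)}$ options each. It also executes step 7 fewer than $k$ times, with at most $4^k\cdot2n^2$ options each time. The work between guesses is $(pmn)^{O(k)}$. This gives the stated time. Every output is a $k$-clustering, even on branches with wrong guesses, because the sets in (2) are non-empty by their traces alone.

Now fix a $k$-clustering $P^*$, and put $a=J^{\max}(P^*)$. Fix a sequence of splits producing $P^*$ in which every cost is at most $a$. We follow a branch on which:

- $\Pi$ is a partition in this sequence, and $Q$ is the next cluster to be split;
- every guess about lightness is correct for the threshold $a$;
- $P^*$ breaks no hedge of $K$.

Since $P^*$ refines $\Pi$, the partition $\Pi$ breaks no hedge of $K$ either.

Suppose that the branch reaches step 4. Every candidate $P$ has $J^{\max}(P)\le a$. If some candidate also has $c_j(P)\le c_j(P^*)$ for all $j$, then the required clustering has been output. Otherwise, Lemma 7 applies at every iteration of step 5, and we follow the choice that it provides.

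When step 5 ends, every original candidate breaks a hedge of $K$. Suppose that $r$ light sets with distinct singleton traces had survived. By Lemma 5, their candidate was in $\mathcal A$. All its clusters would be unions of the new atoms, so it would break no hedge of $K$. This is a contradiction. Lemma 6 therefore bounds the new number of cores by

$$\frac{|T|+r-1}{2}<\frac34|T|,$$

where we used $|T|>2r$. Hence the branch is not abandoned.

Suppose that the branch reaches step 7. Either side of the next split in the fixed sequence is a light union of atoms. By Lemma 5, it is among the options, and we follow that option.

If no suitable candidate is output earlier, the branch ends by outputting $P^*$ itself. □

**Corollary 9.** *Let $J$ be a conic combination of symmetric submodular criteria, given by a value oracle for their weighted sum, and $q\ge1$ single-linkage criteria. An optimal 2-clustering for $J$ can be found deterministically in time $(nq)^{O(\log^2n)}$. Unless the Exponential Time Hypothesis fails, it cannot be found in time $(nq)^{o(\log n/(\log\log n)^2)}$, even when there is no submodular term.*

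*Proof.* Let $F$ be the submodular part. Apply Theorem 8 with $k=2$ and $p=1$ to

$$d(A,B)=\tfrac12\bigl(F(A)+F(B)-F(A\cup B)\bigr)$$

and the hedge criterion of Section 1.2. Up to a constant, $J$ is the sum of these two criteria.

For the lower bound we use the theorem of Jaffke et al. [9]. It states that, under the hypothesis, the minimum number of hedges broken by a 2-clustering, among $q$ given hedges, cannot be computed within the second time bound. For each hedge, let its pairs have distance 1 and all other pairs have distance 2. This is a metric. Its single-linkage criterion is $-1$ if the hedge is broken and $-2$ otherwise. The sum of these criteria is the number of broken hedges minus $2q$. □

The lower bound needs many single-linkage terms. With a fixed number of them, one can guess each margin, merge all closer pairs, and run Queyranne's algorithm on the submodular part.

## 5 Gomory-Hu Trees

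A Gomory-Hu tree supplies a minimum cut between every two objects. We show that, for a Rizzi function, finding even one prescribed such cut takes exponentially many queries.

Let $S=\{s,t\}\cup U$, where $|U|=2N$. We call $s$ and $t$ the *terminals*. Choose a partition $U=U_s\cup U_t$ with $|U_s|=|U_t|=N$. The *hidden cut* has sides $\{s\}\cup U_s$ and $\{t\}\cup U_t$.

We will make this the unique minimum $s$–$t$ cut. Consistency then requires every non-empty subset of $U_s$ or $U_t$ to be more strongly attached to its own side than to the other. The construction must meet this requirement while looking the same on almost every query, whichever partition is chosen.

Put $\theta=N/3$. For a terminal $r$ and sets $\emptyset\ne W\subseteq Z\subseteq U$, write $i=|Z\cap U_r|$ and $j=|Z\setminus U_r|$. Define

$$g_r(W,Z)=\begin{cases}
2N+|W|+\frac12\mathbf 1[W\subseteq U_r]&\text{if }|W|>\theta,\\[2pt]
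\max(i+j,\ 2i-\theta)&\text{if }|W|\le\theta\text{ and }W\cap U_r\ne\emptyset,\\[2pt]
\min(i+j,\ 2j+\theta)&\text{if }|W|\le\theta\text{ and }W\cap U_r=\emptyset.
\end{cases}$$

Call $W$ *large* in the first case and *small* otherwise. Small sets have values in $[1,2N]$, and large sets have values in $(2N,5N)$. The last two expressions both equal $|Z|$ unless $i-j>\theta$.

For disjoint non-empty $A,B\subseteq S$, define the symmetric function

$$d(A,B)=\begin{cases}
0&\text{if }A\cup B\text{ contains no terminal},\\
g_r\bigl(B,(A\cup B)\cap U\bigr)&\text{if its only terminal is }r\text{, and }r\in A,\\
5N&\text{if one side contains both terminals},\\
7N&\text{if }(A,B)\text{ is an }s\text{–}t\text{ cut of }S\text{ other than the hidden cut},\\
6N&\text{for every other pair separating }s\text{ from }t.
\end{cases}$$

Thus the value $7N$ occurs only when $A\cup B=S$.

**Lemma 10.** *If $\{r,r'\}=\{s,t\}$ and $\emptyset\ne W\subseteq U_r$, then $g_r(W,U_r)>g_{r'}(W,U_{r'}\cup W)$.*

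*Proof.* If $W$ is large, the difference is $1/2$. If $W$ is small, the left side is $2N-\theta=5N/3$, and the right side is at most $2|W|+\theta\le N$. □

**Lemma 11.** *The function $d$ is a Rizzi function.*

*Proof.* Each expression for $g_r$ is non-decreasing in $Z$. Enlarging $W$ can only move it to an earlier case of the definition, and earlier cases have values at least as large. Within the first case, an added element contributes 1 and loses at most $1/2$. Hence $g_r$ is non-decreasing in both arguments. Adding a terminal to a pair increases $d$. Once both terminals are present, the only possible change is from $6N$ to $7N$. Therefore $d$ is monotone.

We prove consistency in its contrapositive form. Let $A,B,C$ be disjoint and non-empty, and assume that

$$d(A,B\cup C)<d(B,A\cup C).\tag{3}$$

We must show that $d(A,C)<d(B,C)$. If no terminal is present, or if one of the three sets contains both terminals, then the two sides of (3) are equal. Two cases remain.

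**Case 1: exactly one terminal $r$ is present.** Let $Z=(A\cup B\cup C)\cap U$. If $r\in A$, then (3) says that $g_r(B\cup C,Z)<g_r(B,Z)$, which is impossible. If $r\in B$, then $d(A,C)=0<d(B,C)$.

Suppose that $r\in C$. Then (3) says that $g_r(A,Z)<g_r(B,Z)$, and we need

$$g_r(A,Z\setminus B)<g_r(B,Z\setminus A).$$

If $B$ is large, this holds, because values of large sets are independent of $Z$ and exceed all values of small sets.

If $B$ is small, then so is $A$. The strict inequality forces $A\cap U_r=\emptyset$, $B\cap U_r\ne\emptyset$ and $i-j>\theta$, where $i,j$ are the counts for $Z$. Removing $A$ does not change $i$. Therefore

$$g_r(A,Z\setminus B)\le2j+\theta<2i-\theta\le g_r(B,Z\setminus A).$$

**Case 2: the terminals lie in different sets.** If $A$ has no terminal, then $d(A,C)<5N<d(B,C)$. If $B$ has no terminal, then the right side of (3) is $5N$ and the left side is at least $6N$, which is impossible.

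If $C$ has no terminal, then (3) must read $6N<7N$. Hence $A\cup B\cup C=S$, and $(A,B\cup C)$ is the hidden cut. Write $A=\{r'\}\cup U_{r'}$ and $B\cup C=\{r\}\cup U_r$. By Lemma 10,

$$d(A,C)=g_{r'}(C,U_{r'}\cup C)<g_r(C,U_r)=d(B,C).\qquad\square$$

**Lemma 12.** *Choose $(U_s,U_t)$ uniformly at random. Suppose that a randomized algorithm makes at most $L$ value queries to $d$, and outputs at most $k$ subsets of $U$. The probability that one of its outputs is $U_t$ is at most $(6L+2k)e^{-N/36}$.*

*Proof.* Define $d_0$ in the same way as $d$, with two changes. Replace $g_r(W,Z)$ by $2N+|W|$ for large $W$, and by $|Z|$ for small $W$. Give every $s$–$t$ cut of $S$ the value $7N$. The function $d_0$ does not depend on the hidden partition.

Call $Z\subseteq U$ *unbalanced* if $\bigl||Z\cap U_s|-|Z\cap U_t|\bigr|>\theta$. By Hoeffding's inequality for sampling without replacement, a fixed non-empty set $Z$ is unbalanced with probability at most

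$$2\exp\left(-\frac{\theta^2}{2|Z|}\right)\le2e^{-N/36}.$$

From the definitions, $d(A,B)\ne d_0(A,B)$ only if one of $A\cap U$, $B\cap U$ and $(A\cup B)\cap U$ is unbalanced.

Fix the algorithm's random choices and run it on $d_0$, for at most $L$ queries. Its queries and outputs determine at most $3L+k$ fixed subsets of $U$. If none is unbalanced, then the run on $d$ is identical. In that case no output is $U_t$, because $U_t$ is unbalanced. A union bound completes the proof. □

**Theorem 13.** *Any randomized algorithm that finds a minimum $s$–$t$ cut of every Rizzi function with probability at least $2/3$ requires $2^{\Omega(n)}$ value queries in the worst case. The same holds for finding a cut within any prescribed factor of the minimum, when the values are non-negative. In particular, Gomory-Hu trees cannot be constructed for this class with subexponentially many queries.*

*Proof.* By Lemma 11, $d$ is a Rizzi function. Its hidden cut is the unique minimum $s$–$t$ cut, and that cut determines $U_t$. Lemma 12 gives the bound, since $n=2N+2$. For approximation, replace the value $7N$ by a sufficiently large number. This preserves the order of the values and reveals no further information. □

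## 6 Recursive Bisection

Recursive bisection starts with $\{S\}$ and, $k-1$ times, makes the cheapest split of any current cluster. Each step uses Queyranne's algorithm. Its guarantees follow from the usual greedy argument, as in [19] for submodular functions.

**Proposition 14.** *For every Rizzi function and every $k$, recursive bisection minimizes $J^{\max}$. If $d$ is non-negative, its output is within a factor $k-1$ of optimal for $J^{\rm sum}$.*

*Proof.* Fix any sequence of splits producing a $k$-clustering, and let $a$ be its largest cost. While the algorithm has fewer than $k$ clusters, one of them, say $Q$, is divided by that sequence. Let $(X,Y)$ be the first split that divides $Q$. Then $Q\subseteq X\cup Y$, and monotonicity gives $d(X\cap Q,Y\cap Q)\le a$. Hence every split made by the algorithm costs at most $a$. Both assertions follow. □

For submodular functions, the factor 2 at $k=3$ can be replaced by an exact algorithm [15]. In Rizzi's class it cannot be improved at all.

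**Theorem 15.** *Fix $k\ge3$ and $\rho<2$. Any randomized algorithm that finds a $\rho$-approximate $k$-clustering for $J^{\rm sum}$ with probability at least $2/3$, for every non-negative Rizzi function, requires $2^{\Omega(n)}$ value queries. Thus recursive bisection has the best possible ratio for three clusters.*

*Proof.* Start with the function $d$ of Section 5, on $S_0=\{s,t\}\cup U$. We modify it in three steps.

First, subtract $8N$ from every pair one of whose sides is exactly $\{t\}$, and call the result $d'$. The changed values now lie below all the unchanged values. If a pair is changed, so is every pair obtained by shrinking its sides. Hence $d'$ is monotone.

For consistency, consider (3) for $d'$.

- If none of $A,B,C$ is $\{t\}$, then no relevant value has changed.
- If $A=\{t\}$, then the conclusion $d'(A,C)<d'(B,C)$ always holds.
- If $B=\{t\}$, then (3) is impossible.
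- If $C=\{t\}$, then (3) is unchanged, and both sides of the conclusion have decreased by $8N$.

Therefore $d'$ is a Rizzi function.

Second, choose $0<\varepsilon<1$ with $\rho(1+2\varepsilon)<2$. Apply a fixed strictly increasing map that sends values below $-3N$ into $(0,\varepsilon)$, sends $[-2N,6N]$ into $[1,1+\varepsilon]$, and sends $7N$ to $2$. All values are now positive. The splits of cost less than 1 are exactly those of the form $(\{t\},W)$ with $W\subseteq U$.

Third, add $k-3$ new objects. Evaluate a pair by intersecting both sides with $S_0$, and give it the value 0 if either intersection is empty. This preserves monotonicity. If $B$ or $C$ misses $S_0$, then (3) is impossible. If only $A$ misses $S_0$, then the conclusion holds by positivity. In the remaining case, consistency is inherited from $S_0$.

There is a $k$-clustering of total cost at most $1+2\varepsilon$. To obtain it, split off the new objects, make the hidden cut, and then separate $t$ from $U_t$.

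Conversely, consider a sequence of $k-1$ splits with total cost less than 2. At least two of its splits separate objects of $S_0$. The first such split divides all of $S_0$, and so costs at least 1. Every later one must cost less than 1, and therefore has the form $(\{t\},W)$ on $S_0$. There can be only one such later split. It follows that the first split has $\{t\}\cup W$ as one side on $S_0$, with $\emptyset\ne W\subseteq U$. Unless it is the hidden cut, this split costs 2. Hence $W=U_t$.

Every $\rho$-approximate clustering therefore has a cluster whose intersection with $U$ is $U_t$. Each query to the modified function can be answered with at most one query to $d$, so Lemma 12 applies. □

In particular, $J^{\max}$ cannot be replaced by $J^{\rm sum}$ in Theorem 8 when $k\ge3$, even if all hedge weights are zero.

## 7 Conclusions

Any one monotone and consistent criterion can be combined exactly with arbitrarily many hedge terms, in deterministic quasi-polynomial time. For two clusters, this covers every conic combination of the criteria considered in [14], and the Exponential Time Hypothesis rules out polynomial time. For more clusters, the result holds when the oracle criterion is measured by its most expensive split, as single linkage is. Minimum $s$–$t$ cuts, Gomory-Hu trees and the exact total split cost all require exponentially many queries in Rizzi's class.

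Several questions remain open. Theorem 8 allows one general Rizzi function, and we do not know the complexity of combining two. The exponents in Corollary 9 differ by roughly a factor of $\log n$. For fixed $k>3$, the best polynomial-time ratio for $J^{\rm sum}$ lies between 2 and $k-1$. Finally, our hard functions use ties, which Rizzi's definition permits, and are not claimed to be submodular. They do not settle the minimum $s$–$t$ cut problem for submodular functions in the comparison model of [5].
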